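# LL/SC from Pointer-Width CAS: A Direct Construction with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Load-Link/Store-Conditional (LL/SC) spares the programmer the ABA problem, but in its ideal form it has to be simulated from Compare-and-Swap (CAS). Blelloch and Wei showed that $M$ LL/SC objects of $L$ words can be simulated with $O(L)$ worst-case time per operation, $\Theta((M+kP^2)L)$ space, and only pointer-width read, write and CAS. Here $P$ is the number of processes and $k$ bounds the number of outstanding LL operations of each process. Both are known in advance, and when $k>1$ an LL returns a handle for later use. Their proof passes through two intermediate objects, weak LL/SC and single-writer atomic copy, and deamortizes a batched memory reclaimer.

We prove the same theorem, under the same assumptions, with one algorithm of 25 lines and three short claims. It has no intermediate concurrent objects, no set difference and no deamortization. The node that an SC will install first serves as the LL's request for help, so a single recycling rule prevents ABA both on the objects and on the requests. The bounds for atomic copy follow as a corollary.

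## 1 Introduction

An LL operation reads an object, and the matching SC updates it provided that no other update has happened in between. A CAS cannot make this test by itself, because a word may change and then change back. This is the ABA problem. Sequence numbers solve it, but they grow without bound and do not fit in a word that already holds a pointer.

This paper gives a simpler proof of the main theorem of Blelloch and Wei [4]. As in their work, time is the worst-case number of local and shared instructions, and space counts both local and shared words. The parameters $P$ and $k$ are fixed in advance, and we use their handle interface, which is recalled in Section 3.

**Result 1 (Load-Link/Store-Conditional).** *Suppose each of $P$ processes has at most $k$ outstanding LL operations at a time. Then $M$ LL/SC objects holding $L$-word values have a deterministic, wait-free, linearizable implementation in which:*

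1. *LL and SC take $\Theta(L)$ time, and VL takes $O(1)$ time;*
2. *the total space is $\Theta((M+kP^2)L)$;*
3. *the only atomic instructions are read, write and CAS on single words wide enough for a pointer.*

The natural approach represents an object by a pointer to a node holding its value. The difficulty is to recycle nodes safely. A reader can announce the node it is using, but that node may be recycled between the read and the announcement. Blelloch and Wei close this gap by making the two steps appear atomic. Their atomic copy primitive needs its own ABA protection, which they obtain from a separate weak LL/SC.

Our proof rests on the observation that announcements need not form a linearizable object. An LL announces a node that it *already owns*, namely the one its SC will later install. It writes the address of the object into this node and leaves one field blank. Anyone may fill in the blank by reading the object and performing a CAS. A slow helper could do harm if the node were reused in the meantime. But the request is an ordinary node, so the helper prevents this by announcing it too.

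Section 4 contains the whole proof of Result 1 and uses no earlier result. Section 5, which is not needed for that proof, reverses the reduction in [4] and recovers its second result.

**Result 2 (Single-Writer Copy).** *For $P$ processes, $M$ single-writer destination objects, whose copy sources are words that remain readable, have a linearizable implementation in which:*

1. *read, write and swcopy take $O(1)$ worst-case time;*
2. *the total space is $\Theta(M+P^2)$;*
3. *the only atomic instructions are pointer-width read, write and CAS.*

The remaining result of [4], on weak LL/SC, follows from Result 1 with $k=1$.

## 2 Related Work

**LL/SC from CAS.** The bounded-tag algorithms of Anderson and Moir [2] and Moir [11] run in constant time but use $\Omega(MP)$ space. Michael [10] and Jayanti and Petrovic [7] reduce the space to $O((M+P^2)L)$ for constant $k$, using unbounded sequence numbers. Blelloch and Wei [4] were the first to reach this space bound in $O(L)$ worst-case time with bounded words.

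In 2026, Bencivenga, Habashi and Woelfel [3] still identify [4] as the best known deterministic algorithm. Their own algorithm uses $O(M+kP)$ base objects, but it needs randomization, fetch-and-add and tag bits, and its time bound holds in expectation. We know of no proof of Result 1 other than that of [4]. Table 1 compares it with ours.

| | Blelloch and Wei [4] | This paper |
|---|---|---|
| Objects proved linearizable | weak LL/SC, atomic copy, LL/SC | LL/SC |
| An announcement slot | a simulated destination object | a register |
| Recycling | at two levels | at one level |
| Finding a reusable node | batched scan and set difference | take the front of a queue |
| Worst-case time | by deamortization | no loops except copying a value |
| General $k$ | by modifying the case $k=1$ | treated directly |

*Table 1: The two proofs of Result 1. The asymptotic bounds are identical.*

**Announcements and helping.** Protecting a node by announcing it is the hazard pointer technique [9, 5]. Publishing the *address* to be read, so that others can supply the answer by CAS, appears in Sundell's wait-free reference counting [12] and inside the atomic copy of [4]. Sundell also avoids reusing a request cell while helpers are working on it. His scheme uses counters and does not take constant time. Helping one process per operation, in round-robin order, is used in [7, 1]. Khuong [8] has previously flattened the layers of [4] to obtain practical wait-free hazard pointers.

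**Recycling.** Our queue is the tag queue of Anderson and Moir [2, 11], which reads one announcement per operation and moves what it finds to the back. We apply it to nodes that migrate between processes. To test membership we store a process identifier in each node, as [4] does for its set difference.

None of these ingredients is new. Our contribution is the way they are combined: one node is both request and value buffer, one slot protects both the helper and the reader, and one claim about the queue justifies both uses.

## 3 Preliminaries

There are $P$ asynchronous processes, numbered $0,\dots,P-1$, any of which may crash. They share a memory of words that support atomic read, write and CAS. A word can hold a pointer or `NULL`, and we assume no spare bits. An execution is a sequence of steps, and a *time* is a position in that sequence.

We use the interface of [4, 11].

- `LL(X)` returns the value of `X` and a handle. The LL is *outstanding* until its process passes the handle to `SC` or `CL`.
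- `VL(X, i)` returns true exactly when no SC on `X` has succeeded since the LL that returned the handle `i`.
- `SC(X, v, i)` returns true under the same condition. In that case it *succeeds* and sets `X` to `v`.
- `CL(i)` abandons the LL and changes no object.

A handle passed to an operation must belong to an outstanding LL of the caller, which for VL and SC must be on the same object. When $k=1$, the handle in our algorithm is always the caller's identifier and can be omitted.

An implementation is *linearizable* [6] if in every execution we can assign a point to each completed operation, and to some incomplete ones, such that each point lies within its operation and the operations obey the specification when ordered by these points. It is *wait-free* if every operation finishes within finitely many steps of its caller.

## 4 LL/SC from CAS

### 4.1 Implementation of LL/SC from CAS

Figure 1 gives the algorithm. An object `X` is a word pointing to a node, and the *value* of `X` is that node's `val` field. The shared array `A` has $kP$ announcement slots. Each process owns $k$ of them and is their only writer. A handle is the index of a slot.

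Each process also has a private queue `Q` of spare nodes. Besides `enqueue` and `dequeue`, the queue supports `delay(b)`, which moves `b` to the back if `b` is in this queue and otherwise does nothing.

```
    struct Node { Value[L] val;  Node** src;  Node* old; };

    shared:  Node* A[kP];
    local:   stack<int> slots;   // initially k*pid, ..., k*pid + k-1
             queue<Node*> Q;     // initially 3kP + k + 1 nodes
             int j;              // initially 0

 1  void fill(Node* r) {
 2    if (r->old == NULL)
 3      CAS(&r->old, NULL, *(r->src)); }

 4  <Value[L], int> LL(X) {
 5    int i = slots.pop();
 6    Node* r = A[j];  j = (j+1) mod kP;      // lines 6-9: visit a slot
 7    A[i] = r;
 8    fill(r);
 9    Q.delay(r);  Q.delay(r->old);
10    Node* n = Q.dequeue();                  // lines 10-14: own request
11    A[i] = n;
12    n->src = &X;
13    n->old = NULL;
14    fill(n);
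15    return <n->old->val, i>; }

16  bool VL(X, int i) {
17    return X == A[i]->old; }

18  bool SC(X, Value[L] v, int i) {
19    Node* n = A[i];  Node* b = n->old;
20    n->val = v;
21    bool ok = CAS(&X, b, n);
22    Q.enqueue(ok ? b : n);  slots.push(i);
23    return ok; }

24  void CL(int i) {
25    Q.enqueue(A[i]);  slots.push(i); }
```

*Figure 1: LL/SC as executed by process `pid`. The object `X` is passed by reference. Lines are not atomic. For example, line 3 reads `r->src`, then reads the word it points to, and then performs the CAS.*

An LL has two parts. Lines 6–9 are a *visit* to the slot read on line 6. The visitor announces the node it finds there and helps to complete it. It then postpones the reuse of both that node and the node in its `old` field.

On lines 10–14 the process takes a node `n` from its queue, announces it, and makes it a request to read `X`. Afterwards `n->old` points to the node whose value the LL returns. The matching SC tries to replace that node by `n`.

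**Initialization.** The objects and the queues start with pairwise distinct nodes, and each object's node holds its initial value. Every `old` field and every slot of `A` initially points to an arbitrary node. Slots are never cleared, and nodes are never deallocated.

**The queue.** A queue is a doubly linked list that uses three more words in each node: two links and an `owner`. The owner is the identifier of the process whose queue contains the node, or $\bot$ if there is none. It is set by `enqueue` and cleared by `dequeue`. A call `delay(b)` moves `b` only if `b` is not `NULL` and `b->owner` equals `pid`. All three operations take constant time.

**Time and space complexity.** Lines 15 and 20 copy $L$ words, and every other line takes constant time. This gives the time bounds of Result 1, as well as wait-freedom and constant time for CL.

There are $M+P(3kP+k+1)$ nodes of $L+5$ words, another $M+kP$ shared words, and $O(k+L)$ local words per process. The total is $\Theta((M+kP^2)L)$. Identifiers and slot indices are smaller than the number of nodes, so each fits in a pointer-width word.

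### 4.2 Correctness Proof

We first describe how nodes circulate. A node is

- *current* while an object points to it;
- the *draft* of an LL from the time that LL dequeues it until the matching SC executes line 21 or the matching CL begins;
- a *spare* of process $p$ while it is in $p$'s queue, or $p$ is about to enqueue it on line 22 or 25.

**Observation 4.1.** *At all times, each node has exactly one of these roles, for exactly one object, LL or process. Every queue always contains more than $3kP$ nodes.*

*Proof.* We use induction on the execution. While the statement holds, a process writes queue fields only in its own spares, and only $p$ ever writes $p$ into an `owner` field. The membership test in `delay` is therefore exact, and each queue behaves as a private sequential object. We may regard its operations as single steps.

Roles change in three ways:

- A dequeue turns a spare into a draft.
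- A failed CAS on line 21, or a CL, turns the caller's draft into a spare.
- A successful CAS on line 21 makes the caller's draft current, and makes the node that was current a spare of the caller.

Each change leaves every node with exactly one role. Each also preserves the total number of spares and drafts of every process, which is $3kP+k+1$. At most $k$ of these are outside the queue, since there is at most one for each slot in use. ∎

In particular, a node that stops being current must be dequeued before it can be a draft or current again. A process writes `val` or `src`, or sets `old` to `NULL`, only in its own draft.

We say that an LL *opens* its draft $n$ on line 13. The next successful CAS on `n->old` *answers* the LL, and the pointer it stores is the *answer*.

**Observation 4.2.** *Suppose an LL opens its draft $n$. Any call `fill(n)` that starts afterwards returns only after the LL is answered. Once stored, the answer stays in `n->old` for as long as $n$ is this LL's draft. Moreover, any node whose `old` field is `NULL` is an opened draft.*

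*Proof.* If the LL were unanswered throughout the call, then the test on line 2 would pass and the CAS would succeed, which is a contradiction. Line 3 is reached only for a node that has been opened at some time, so its `src` field holds the address of an object. Objects are never `NULL`, so no answer is `NULL`, and line 3 cannot overwrite one. Finally, only line 13 sets `old` to `NULL`, and the LL that does so is answered by the end of its line 14. ∎

The first claim is all that we need to know about recycling.

**Claim 4.3.** *Suppose node $b$ is current or a draft at time $s$, and is dequeued at time $t>s$. Then every slot receives a visit that lies entirely between $s$ and $t$ and does not call `delay(b)`.*

*Proof.* Let $p$ be the process that dequeues $b$ at time $t$. Let $u$ be the last time before $t$ at which $p$ puts $b$ at the back of its queue, by `enqueue` or by `delay`. Since $b$ is in no queue at time $s$, this time exists and $u>s$. The node stays in $p$'s queue from $u$ to $t$, so by the choice of $u$, process $p$ does not call `delay(b)` in between.

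Just after $u$, the queue has more than $3kP$ nodes and $b$ is the last of them. For $b$ to be dequeued at time $t$, each of these nodes must be delayed or dequeued in $(u,t]$. An LL does this to at most three nodes, and the other operations do it to none. So at least $kP+1$ LL operations of $p$ take steps in $(u,t]$.

The last $kP$ of these operations begin after $u$ and finish their visits before $t$. They are consecutive LL operations of $p$, so by line 6 they visit every slot. ∎

We apply this claim twice, once for each `delay` on line 9. The first application shows that a slow helper cannot supply an outdated answer.

**Claim 4.4.** *The call to `fill` that answers an LL on `X` reads the answer from `X`, and does so after that LL has opened its draft.*

*Proof.* Let $n$ be the draft. Suppose the call executes line 2 at time $s$ and its successful CAS at time $t$. At time $s$ it sees that `n->old` is `NULL`, so $n$ is then an opened draft of some LL, by Observation 4.2.

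Before the call, on line 7 or 11, the caller wrote $n$ into one of its own slots. That slot holds $n$ throughout $[s,t]$, so every visit to it within $[s,t]$ calls `delay(n)`. By Claim 4.3, $n$ is not dequeued in $[s,t]$.

Hence $n$ is the draft of the same LL at $s$ and at $t$. This LL opened $n$ before $s$, and `n->src` equals `&X` throughout $[s,t]$. The call performs both reads of line 3 within this interval. ∎

**Definition 4.5.** An LL is linearized at the read of `X` given by Claim 4.4. A VL is linearized at its read of `X`, an SC at its CAS on line 21, and a CL at its first step. Unanswered LL operations, and other operations that have not reached these steps, are not linearized.

The point chosen for an LL may be a step of another process. It comes after line 13 of the LL and before the answer is stored, so it lies within the LL.

The second application of Claim 4.3 shows that the answer is protected from the moment it is read.

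**Claim 4.6.** *Suppose an LL with draft $n$ and answer $b$ is linearized at time $s$. Then $b$ is not dequeued after $s$ while $n$ is still this LL's draft.*

*Proof.* Suppose $b$ is dequeued at such a time $t$, and let $i$ be the LL's slot. Lines 11 and 13 of the LL precede $s$. So $n$ has been opened by time $s$, and `A[i]` holds $n$ throughout $[s,t]$.

Any visit to slot $i$ within $[s,t]$ therefore reads $n$ and calls `fill(n)`. By Observation 4.2, it then finds $b$ in `n->old` on line 9 and calls `delay(b)`. Since $b$ is current at time $s$, this contradicts Claim 4.3. ∎

Linearizability amounts to the following three properties of each object `X`.

1. A successful SC sets the value of `X` to its argument at its linearization point, and nothing else changes that value.
2. An LL returns the value that `X` has at the LL's linearization point.
3. A VL or SC returns true exactly when no successful SC on `X` is linearized between the matching LL and itself.

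**Proof of Property 1.** Only drafts have their `val` field written, so the value of `X` can change only when the pointer `X` does. That happens only at a successful CAS on line 21. The CAS installs the caller's draft, into which the caller has just copied its argument.

**Proof of Property 2.** Let $b$ be the answer and $s$ the linearization point, so that `X` points to $b$ at time $s$. By Observation 4.2, line 15 copies `b->val`. By Claim 4.6, $b$ does not become a draft between $s$ and the end of the LL. So `b->val` does not change in that interval.

**Proof of Property 3.** Let the matching LL have answer $b$ and linearization point $s$, and let the VL or SC be linearized at time $t$. The LL keeps its draft and its slot until step $t$. By Observation 4.2, the operation therefore returns true exactly when step $t$ finds $b$ in `X`.

If no SC on `X` succeeds between $s$ and $t$, then `X` still points to $b$. Otherwise, the first such SC turns $b$ into a spare. To become current again, $b$ would have to be dequeued, and by Claim 4.6 this does not happen before $t$. So step $t$ does not find $b$ in `X`.

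Together with the bounds in Section 4.1, this proves Result 1. ∎

**Remark.** The `old` fields are the only words that receive both writes and CAS instructions. If CAS objects do not support writes, line 13 can be replaced by `CAS(&n->old, n->old, NULL)`. This always succeeds, because no other process can change a non-`NULL` `old` field of the caller's draft.

## 5 Single-Writer Atomic Copy

A *destination object* [4] holds one word, initially $\bot$. Any process may `read` it. One designated process, the writer, may also `write` a value to it or call `swcopy(src)`, which atomically copies into it the word at address `src`. The source word may be modified concurrently by any atomic instructions. As in the algorithm of [4], it must remain readable, since a slow helper may still access it.

### 5.1 Algorithm for Single-Writer Atomic Copy

We represent a destination `D` by an LL/SC object holding a pair `<val, ptr>`, initially `<⊥, NULL>`. All $M$ destinations share one dedicated instance of Figure 1 with $L=2$ and $k=1$. The operations are shown in Figure 2. The costs stated in Result 2 follow directly from Result 1.

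```
1  Value help(D) {
2    <<val, ptr>, i> = LL(D);
3    if (ptr == NULL) CL(i); else SC(D, <*ptr, NULL>, i);
4    return val; }

5  Value read(D)       { help(D);  return help(D); }
6  void write(D, v)    { <<val, ptr>, i> = LL(D);  SC(D, <v, NULL>, i); }
7  void swcopy(D, src) { <<val, ptr>, i> = LL(D);  SC(D, <val, src>, i);  help(D); }
```

*Figure 2: Single-writer atomic copy from LL/SC.*

### 5.2 Correctness Proof

By Result 1, we may treat the LL/SC operations as atomic. Line numbers now refer to Figure 2. A *copy period* runs from a successful SC on line 7 to the next successful SC on `D`. The field `ptr` is non-`NULL` exactly during copy periods. The specification of LL/SC gives two facts.

- **(a)** If the LL of a call to `help` falls in a copy period, then that period ends before the call returns. Indeed, either the call's SC succeeds or another SC has succeeded first.
- **(b)** An SC on line 3 succeeds only if its LL falls in a copy period and this SC ends that period.

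By (a), each copy period ends before the `swcopy` that started it returns. So the writer executes the LL/SC pairs on lines 6 and 7 with no period in progress, and by (b) they always succeed. It also follows that a period can be ended only by an SC on line 3. By (b), that SC stores a value read from the source during the period.

We linearize a `swcopy` at this read of the source, and omit it if its period never ends. We linearize a `write` at its SC. Outside copy periods, `val` is then the value of the most recently linearized update, or $\bot$ if there is none.

Finally, consider a completed `read`. If its second LL falls outside every copy period, we linearize the `read` there. Otherwise, by (a), the period containing the second LL began after the first LL. The SC that began this period left `val` unchanged, so we linearize the `read` just before that SC. In both cases the chosen point lies within the `read` and outside every copy period, and the returned value is `val` at that point. This proves Result 2. ∎

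## 6 Conclusion and Discussion

The bounds of Blelloch and Wei can be reached without first building atomic copy. Once requests and values are stored in the same nodes, the proof reduces to one fact: a node is reused only after a full round of visits has failed to encounter it. This fact is applied once to protect a request from slow helpers and once to protect its answer.

The construction does not improve the asymptotic bounds of [4], and it still needs $P$ and $k$ in advance. The $kP^2$ term arises because every process keeps enough spare nodes to last for a visit to each of the $kP$ slots. We do not know whether a deterministic constant-time algorithm from pointer-width CAS can reduce this term to the $kP$ achieved in [3] with randomization and fetch-and-add.

## References

[1] Z. Aghazadeh, W. Golab, and P. Woelfel. Making objects writable. In *PODC*, 2014.

[2] J. H. Anderson and M. Moir. Universal constructions for multi-object operations. In *PODC*, 1995.

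[3] D. Bencivenga, H. Habashi, and P. Woelfel. Efficient randomized LL/SC that preserves history independence. arXiv:2608.12946, 2026.

[4] G. E. Blelloch and Y. Wei. LL/SC and atomic copy: Constant time, space efficient implementations using only pointer-width CAS. In *DISC*, LIPIcs 179, pages 5:1–5:17, 2020. arXiv:1911.09671.

[5] M. Herlihy, V. Luchangco, and M. Moir. The repeat offender problem: A mechanism for supporting dynamic-sized, lock-free data structures. In *DISC*, 2002.

[6] M. Herlihy and J. M. Wing. Linearizability: A correctness condition for concurrent objects. *ACM TOPLAS*, 12(3), 1990.

[7] P. Jayanti and S. Petrovic. Efficiently implementing a large number of LL/SC objects. In *OPODIS*, 2005.

[8] P. Khuong. Flatter wait-free hazard pointers. Blog post, July 2020. https://pvk.ca/Blog/2020/07/07/flatter-wait-free-hazard-pointers/

[9] M. M. Michael. Hazard pointers: Safe memory reclamation for lock-free objects. *IEEE TPDS*, 15(6), 2004.

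[10] M. M. Michael. Practical lock-free and wait-free LL/SC/VL implementations using 64-bit CAS. In *DISC*, 2004.

[11] M. Moir. Practical implementations of non-blocking synchronization primitives. In *PODC*, 1997.

[12] H. Sundell. Wait-free reference counting and memory management. In *IPDPS*, 2005.
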